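# THE OPTIMAL ORDER OF ADAPTIVE REGULARIZATION AND DISCRETIZATION FOR AN ELLIPTIC BANG-BANG CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bang-bang control of the Poisson equation on the unit cube in dimension $n=2,3$ is considered. The adjoint state is assumed to be bounded in $W^{2,\infty}$ and to satisfy the usual measure condition with exponent $\kappa\in(0,1)$, both with a sufficiently large constant. We determine the order of the smallest worst-case $L^1$-error of deterministic methods that evaluate $N$ linear functionals of the desired state. It is $N^{-2\kappa/n}$ without adaptivity and $N^{-\min\{2\kappa/(n-2\kappa),\,2/(n-1)\}}$ with adaptivity, except that an unavoidable logarithmic factor appears at $\kappa=n/(n+1)$. The adaptive order is attained, without knowledge of $\kappa$, by a finite-rank discretization with local Tikhonov parameters. Arithmetic work is not counted. In the worst case, finite elements of fixed degree cannot improve on this order for any shape-regular mesh and any regularization parameter.

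**Key words.** bang-bang control, Tikhonov regularization, adaptive discretization, lower bounds

**AMS subject classifications.** 49M25, 49K20, 65N50, 65Y20

## 1. Introduction.

This article is concerned with the limits of adaptivity in the discretization of bang-bang control problems. Our model problem is to minimize

$$\frac12\|Su-z\|_{L^2(\Omega)}^2\quad\text{subject to}\quad -1\le u\le 1\ \text{ a.e. on }\Omega. \tag{1.1}$$

Here, $\Omega=(0,1)^n$ with $n\in\{2,3\}$, and $y=Su\in H^1_0(\Omega)$ solves $-\Delta y=u$. In a variational discretization [9], $S$ is replaced by an operator $S_h$ of finite rank $N$. After adding a Tikhonov term, one minimizes

$$\frac12\|S_hu-z\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2 \tag{1.2}$$

under the same constraints. Wachsmuth [16] chooses $\alpha$ such that the solution $u_{\alpha,h}$ obeys the error bound known for $\alpha=0$. On the basis of experiments, he recommends adapting the discretization as well. Two questions remain:

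1. Which order in $N$ is possible if the discretization is fixed in advance?
2. Which order is possible if both discretization and regularization are adapted to $z$?

Let us summarize what is known. The usual hypothesis is a measure condition with exponent $\kappa$; see Assumption 1.1. If $\delta$ bounds the discretization errors of the state equation in $L^2$ and of the adjoint equation in $L^\infty$, then Deckelnick, Hinze [5] and Wachsmuth [16] obtain an $L^1$-error of order $\delta^{\kappa/(2-\kappa)}$ for $\kappa\le1$. Estimates that are robust in $\alpha$ are given in [17] and, for parabolic equations, in [4]. Von Daniels [3] proved that the regularization error is $O(\alpha^\kappa)$. Fuica [6, Theorem 3.1] proved an a posteriori bound of the form $\delta^\kappa$; see [7] for semilinear equations. For linear elements, $\delta$ is in general no smaller than a multiple of $N^{-2/n}$, even on adapted meshes. These estimates therefore end at the order $N^{-2\kappa/n}$.

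We answer both questions for $\kappa\in(0,1)$ and adjoint states bounded in $W^{2,\infty}$, in the worst case over this class. We admit all deterministic methods that access $z$ through $N$ linear functionals, as (1.2) does. The answer to the first question is $N^{-2\kappa/n}$. With $\kappa_*:=n/(n+1)$, the answer to the second is

$$r(N):=\begin{cases}N^{-\frac{2\kappa}{n-2\kappa}}&\text{if }\kappa<\kappa_*,\\ N^{-\frac2{n-1}}(\log N)^{\frac{n+1}{n-1}}&\text{if }\kappa=\kappa_*,\\ N^{-\frac2{n-1}}&\text{if }\kappa>\kappa_*.\end{cases} \tag{1.3}$$

This is our main result, Theorem 3.3. Adaptivity thus improves the exponent for every $\kappa\in(0,1)$. For $n=2$ and $\kappa>2/3$, the order $N^{-\kappa}$ can be improved to $N^{-2}$ and no further. Theorem 4.1 shows that $r(N)$ is also a lower bound for finite elements of fixed degree on shape-regular meshes with $N$ cells, even if the mesh and $\alpha$ are chosen with knowledge of the solution.

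The upper bound is attained by a variant of (1.2) with local regularization parameters. It counts the rank and the functionals of $z$, and $S$ is applied exactly. We make no claim about arithmetic work or about attaining (1.3) with standard finite elements.

Our notion of optimality comes from information-based complexity [13, 15]. Related exponents occur when the sign of a directly observable function is to be recovered. The reduced dimension $n-2\kappa$ appears in active learning [12], see also [2, 11], and the exponent $2/(n-1)$ appears for level sets of smooth convex functions [1]. In (1.1), the switching function cannot be observed, since it depends nonlocally on its own sign. For the upper bound, we must keep errors on coarse cells from polluting the regions where the switching is degenerate. For the lower bound, we must verify the measure condition on a whole affine family of desired states.

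**1.1. Notation.** Constants $c>0$ depend only on $n$. Constants $C>0$ and those hidden in $\approx$ may also depend on the numbers $\kappa$ and $L$ below. A dyadic number is an integer power of 2, and sums over $g$ or $h$ run over dyadic numbers. The projection onto $[-1,1]$ is denoted by $\operatorname{proj}$. The $W^{2,\infty}$-norm of $v$ is the largest of the suprema of $|v|$, $|\nabla v|$, and $|D^2v|$.

We identify functions on $\Omega$ with their extensions to $\mathbb T=\mathbb R^n/(2\mathbb Z)^n$ that are odd in each variable. Let $P$ be the orthogonal projection onto such functions. It is an average of signed reflections and hence a contraction in $L^1(\mathbb T)$. With $S:=SP$, the operator $S$ is self-adjoint on $L^2(\mathbb T)$. By periodic elliptic regularity, $S:L^2\to H^2$ and $S^2:L^\infty\to C^{3,1/2}$ are bounded.

**1.2. Assumptions and preliminary results.** Problem (1.1) has a unique solution $u_0$. With $y_0=Su_0$ and $p_0=S(y_0-z)$, it is characterized among admissible controls by $u_0=-\operatorname{sign}p_0$ a.e. on $\{p_0\ne0\}$. Fix $\kappa\in(0,1)$ and $L\ge1$.

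ASSUMPTION 1.1. *The adjoint state satisfies $\|p_0\|_{W^{2,\infty}(\Omega)}\le L$ and*

$$\operatorname{meas}\{x\in\Omega:\ |p_0(x)|\le\epsilon\}\le L\epsilon^\kappa\qquad\forall\epsilon>0.$$

Let $Z$ be the set of all $z\in L^2(\Omega)$ for which this holds. For $z\in Z$ we have $|u_0|=1$ a.e., and the odd extension of $p_0$ belongs to $W^{2,\infty}(\mathbb T)$. Example 1 of [16] satisfies the assumption for every $\kappa<1$ with a suitable $L$.

A *method* evaluates at most $N$ inner products $(z,v_k)$ with $v_k\in L^2(\Omega)$. It returns an element of $L^1(\Omega)$ that depends only on these numbers. Each $v_k$ may depend on the earlier values. If all $v_k$ are fixed in advance, the method is *non-adaptive*. Let $e_N^{\rm ad}$ be the infimum, over all methods, of the supremum over $z\in Z$ of the $L^1$-distance between the output and $u_0$. Define $e_N^{\rm non}$ in the same way using non-adaptive methods.

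The non-adaptive upper bound follows from the growth argument of [3, Lemma 8].

PROPOSITION 1.2. *It holds that $e_N^{\rm non}\le CN^{-2\kappa/n}$.*

*Proof.* Evaluate $Sz$ on a uniform grid with at most $N$ points, and return the solution $\tilde u_0$ for some $\tilde z\in Z$ with the same values. The function $\rho=S(z-\tilde z)$ is bounded in $W^{2,\infty}$ and vanishes on the grid. Hence $\|\rho\|_{L^\infty}\le\epsilon/2$ with $\epsilon=CN^{-2/n}$. For $e=\tilde u_0-u_0$, the optimality conditions give

$$\epsilon(\|e\|_{L^1}-2L\epsilon^\kappa)\le\int_\Omega|p_0||e|\le(p_0-\tilde p_0,e)=-\|Se\|_{L^2}^2-(\rho,e)\le\frac\epsilon2\|e\|_{L^1}.$$

Thus $\|e\|_{L^1}\le4L\epsilon^\kappa$. ∎

Both adaptive bounds will be expressed through

$$M(\ell):=\sum_{\ell\le g\le1}g^{2\kappa-1}(\ell^ng)^{-\frac{n-1}{n+1}}=\ell^{-(n-1)\kappa_*}\sum_{\ell\le g\le1}g^{2(\kappa-\kappa_*)},$$

where $\ell\le1/2$ is dyadic. In the three cases of (1.3), $M(\ell)$ is of order $\ell^{2\kappa-n}$, $\ell^{-(n-1)\kappa_*}|\log\ell|$, and $\ell^{-(n-1)\kappa_*}$, respectively. Moreover, $2^{2/3}M(\ell)\le M(\ell/2)\le CM(\ell)$. For $N\ge2$ it follows that

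$$N\approx M(\ell)\ \Rightarrow\ N\ell^n\approx r(N),\qquad N\le CM(\ell)\ \Rightarrow\ N\ell^n\le C'r(N). \tag{1.4}$$

## 2. Local parameter choice and adaptive refinement.

Throughout this section, $z\in Z$ and a dyadic number $\ell\le1/2$ are fixed, and we work on $\mathbb T$. We use three constants $A\ge48L$, $\Lambda\ge1$, and $\tau>0$, which will be chosen depending only on $n$ and $L$.

**2.1. The discrete problem.** A *node* $i$ consists of a dyadic number $h_i\le1/2$ and a point $x_i\in\mathbb T$ of the grid $h_i\mathbb Z^n$. Its multilinear hat function $\phi_i$ has integral $h_i^n$ and is supported on a cube $\omega_i$ of side $2h_i$. We have $\phi_i=\sum_j\phi_i(x_j)\phi_j$, where $j$ runs over the $3^n$ *children* of $i$, that is, the nodes with $h_j=h_i/2$ and $\phi_i(x_j)>0$.

As in [8], we refine basis functions instead of cells. Initially, the nodes with $h_i=1/2$ exist. Refining a node creates those of its children that do not yet exist. Let $m$ be the number of existing nodes and $\mathcal A$ the set of those not refined. Only nodes with $h_i>\ell$ will be refined. Substituting the above relation for the refined nodes, level by level, gives

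$$\sum_{i\in\mathcal A}\mu_i\phi_i=1,\qquad 0<\mu_i\le1.$$

A node may carry a *label* $a_i$, which is an affine function. Labels are only given to nodes with $h_i\le\bar h:=\ell^{\kappa_*}$. If $\{a_i=0\}$ is a hyperplane meeting the interior of $\omega_i$, let $\lambda_i$ be the probability measure on it whose surface density is proportional to $\phi_i$. In all other cases, including that of no label, let $\lambda_i=h_i^{-n}\phi_i\,dx$. Define

$$\Pi_iv(x):=\int v\,d\lambda_i+\Big(h_i^{-n}\int\phi_i\nabla v\Big)\cdot\Big(x-\int x'\,d\lambda_i(x')\Big).$$

This operator reproduces affine functions, and $v-\Pi_iv$ has mean zero with respect to $\lambda_i$. Integration by parts shows that $\Pi_i$ is uniformly bounded on $C(\omega_i)$. Since $n\le3$, the Bramble–Hilbert lemma gives

$$\|v-\Pi_iv\|_{L^\infty(\omega_i)}\le c\,h_i^{2-n/2}\|D^2v\|_{L^2(\omega_i)}. \tag{2.1}$$

We choose the local regularization parameters

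$$\alpha_i:=Ah_i^2.$$

A coupling of this kind is used for energy regularization in [10]. The discrete control is a family $\mathbf u=(u_i)_{i\in\mathcal A}$ of functions $u_i:\omega_i\to[-1,1]$. It is the minimizer of

$$\frac12\|S_h\mathbf u-z\|_{L^2}^2+\frac12\sum_{i\in\mathcal A}\mu_i\alpha_i\int\phi_iu_i^2,\quad\text{where}\quad (S_h\mathbf u,v):=\sum_{i\in\mathcal A}\mu_i\int\phi_iu_i\,\Pi_iSv \tag{2.2}$$

for all $v\in L^2(\mathbb T)$. The operator $S_h$ has rank at most $(n+1)m$. The minimizer depends on $z$ only through the affine functions $\Pi_iSz$. Hence a new node costs $n+1$ functionals, and a change of label costs one. With $y_h=S_h\mathbf u$, the optimality condition is

$$u_i=\operatorname{proj}(-p_i/\alpha_i),\qquad p_i:=\Pi_iS(y_h-z).$$

Our approximation of $u_0$ is $u_h:=P\sum_i\mu_i\phi_iu_i$.

A node $i\in\mathcal A$ is *steep* if $\ell<h_i\le\bar h$ and $\ell^n|\nabla p_i|\ge h_i^{n+1}$. It is *resolved* if $h_i=\ell$, or if it is steep and has a label with

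$$\|a_i-p_i\|_{L^\infty(\omega_i)}\le(2\Lambda+5)\alpha_i. \tag{2.3}$$

Let $\mathcal U\subset\mathcal A$ be the set of unresolved nodes. We set

$$d_i:=1-|u_i|,\qquad \eta_i:=\alpha_i\int\phi_id_i,\qquad \eta:=\sum_{i\in\mathcal U}\mu_i\eta_i.$$

The indicator $\eta_i$ is a local variant of the discrepancy of [16], which equals $\alpha\int|u_{\alpha,h}|(1-|u_{\alpha,h}|)$ for our bounds. That the size of the inactive set controls the regularization error was observed in [3, Theorem 15].

**2.2. A posteriori error estimates.** In this subsection, constants $C$ depend only on $n,L,A,\Lambda$. We write

$$E=\|y_h-y_0\|_{L^2},\quad q=S(y_h-y_0),\quad q_i=\Pi_iq,\quad \rho_i=\Pi_ip_0-p_0,\quad e_i=u_i-u_0.$$

Then $p_i=p_0+\rho_i+q_i$ and $d_i\le|e_i|$. The gradient of $\rho_i$ is $L$-Lipschitz and has weighted mean zero, and $\rho_i$ vanishes somewhere in $\omega_i$. Therefore

$$|\nabla\rho_i|\le4Lh_i,\qquad|\rho_i|\le4nLh_i^2\le\alpha_i/4\qquad\text{on }\omega_i. \tag{2.4}$$

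Put $D_i=\|D^2q\|_{L^2(\omega_i)}$. Jensen's inequality and the bounded overlap on each level give

$$\sum_{i\in\mathcal A}\mu_ih_i^n|\nabla q_i|^2\le\|\nabla q\|_{L^2}^2\le cE^2,\qquad\sum_{i:\,h_i=h}D_i^2\le cE^2. \tag{2.5}$$

LEMMA 2.1. *For every $i\in\mathcal A$, it holds a.e. on $\omega_i$ that*

$$q_ie_i\le-\tfrac13(|q_i|+\alpha_i)|e_i|+2\alpha_id_i.$$

*Proof.* Where $|p_i|\ge\alpha_i$, we have $p_ie_i=-|p_i||e_i|$. Elsewhere, $|e_i|=1-u_iu_0$ gives $p_ie_i=-\alpha_i|e_i|+\alpha_i(1-u_i^2)$. Also, $p_0e_i=|p_0||e_i|$. With $\zeta=\max(|p_i|,\alpha_i)+|p_0|$, we obtain from (2.4) that

$$q_ie_i\le-\tfrac34\zeta|e_i|+2\alpha_id_i,\qquad |q_i|+\alpha_i\le\tfrac94\zeta.$$

The claim follows. ∎

The next lemma explains the labels: they remove the leading term of the error in the local mean of the control.

LEMMA 2.2. *Suppose that (2.3) holds and $g:=|\nabla p_i|>0$. Then $\check u_i:=-\operatorname{sign}(p_i-\rho_i)$ satisfies*

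$$\Big|\int\phi_i(u_i-\check u_i)\Big|\le C\,h_i^{n+2}g^{-2}.$$

*Proof.* We drop the index $i$. Let $\psi$ be one of the functions $p-a-\rho$ or $p-a+t\alpha$ with $|t|\le1$. There is a constant $K\le C$ with $|\psi|\le Kh^2$ and $|\nabla\psi|\le Kh$ on $\omega$. Composing with the projection onto $\omega$, we extend $\psi$ to $\mathbb R^n$ with the same bounds.

If $g\le4Kh$, the trivial bound $2h^n$ suffices. Otherwise, $\gamma:=|\nabla a|\ge g/2\ge2Kh$. Write $x=x'+s\nabla a/\gamma$ with $x'\in H:=\{a=0\}$. For fixed $x'$, the function $a+\psi=\gamma s+\psi$ is strictly increasing in $s$. Its zero $s(x')$ satisfies

$$|s(x')|\le Kh^2/\gamma,\qquad|s(x')+\psi(x')/\gamma|\le K^2h^3/\gamma^2.$$

We have $|\nabla\phi|\le c/h$, and the projection of $\omega$ onto $H$ has measure at most $ch^{n-1}$. Hence

$$\int\phi\,\big(\operatorname{sign}(a+\psi)-\operatorname{sign}a\big)=-2\int_H\int_0^{s(x')}\phi\,ds\,dx'=\frac2\gamma\int_H\phi\psi+O(h^{n+2}\gamma^{-2}).$$

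Now $-u=\frac12\int_{-1}^1\operatorname{sign}(p+t\alpha)\,dt$. Average the last identity over $\psi=p-a+t\alpha$ and subtract the identity for $\psi=p-a-\rho$. The remaining first-order term is $\frac2\gamma\int_H\phi\rho$, which vanishes by the definition of $\Pi_i$. ∎

LEMMA 2.3. *If $i$ is resolved, then*

$$\int\phi_iq_ie_i\le-\frac{\ell^2}3\int\phi_i|e_i|+C\big(\ell^{n+2}+\ell^{\frac{n+2}2}h_i^{\frac n2}|\nabla q_i|\big).$$

*Proof.* If $h_i=\ell$, this follows from Lemma 2.1. Otherwise, let $g=|\nabla p_i|\ge h_i^{n+1}\ell^{-n}$ and $I=\{x\in\omega_i:|p_i|\le\alpha_i\}$. Then $\operatorname{meas}I\le Ch_i^{n+1}/g\le C\ell^n$. Outside $I$, Lemma 2.1 gives $q_ie_i\le-\ell^2|e_i|/3$. Since $\ell^2\int_I\phi_i|e_i|\le C\ell^{n+2}$, it remains to bound $\int_I\phi_iq_ie_i$ from above.

If $|q_i|>2\alpha_i$ on all of $I$, then $u_0=\operatorname{sign}q_i$ on $I$, and this integral is non-positive. Otherwise, take $x^*\in I$ with $|q_i(x^*)|\le2\alpha_i$. Because $\check u_i=-\operatorname{sign}(p_0+q_i)$, we have $q_i(\check u_i-u_0)\le0$. Moreover, $u_i=\check u_i$ outside $I$. Splitting $q_i=q_i(x^*)+(q_i-q_i(x^*))$ and using Lemma 2.2, we find

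$$\int_I\phi_iq_ie_i\le\int\phi_iq_i(u_i-\check u_i)\le Ch_i^{n+4}g^{-2}+C\ell^nh_i|\nabla q_i|.$$

Since $n\ge2$ and $h_i\ge\ell$, we have $h_i^{n+4}g^{-2}\le\ell^{2n}h_i^{2-n}\le\ell^{n+2}$ and $\ell^nh_i\le\ell^{(n+2)/2}h_i^{n/2}$. ∎

We measure the control error by

$$W_i=\int\phi_i(|q_i|+\alpha_i)|e_i|,\qquad W=\sum_{i\in\mathcal U}\mu_iW_i,\qquad W'=\ell^2\sum_{i\in\mathcal A\setminus\mathcal U}\mu_i\int\phi_i|e_i|.$$

PROPOSITION 2.4. *Let $A=A(n,L)$ be sufficiently large. For every $\Lambda\ge1$ there is $\tau=\tau(n,L,\Lambda)$ such that*

$$\ell^2\|u_h-u_0\|_{L^1}\le E^2+W+W'\le8\eta+\tau m\ell^{n+2}.$$

*Proof.* The first inequality follows from $\alpha_i\ge\ell^2$. For the second, the definition of $S_h$ gives

$$E^2=\sum_{i\in\mathcal A}\mu_i\int\phi_iq_ie_i+\sum_{i\in\mathcal A}\mu_i\Theta_i,\qquad\Theta_i:=\int\phi_i(q_i-q)u_0.$$

Put $\sigma^2=m\ell^{n+2}$. By Lemmas 2.1 and 2.3 and by (2.5), the first sum is at most

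$$-\tfrac13(W+W')+2\eta+C(\sigma^2+\sigma E). \tag{2.6}$$

Let $h_i\le\bar h$. Then $|\Theta_i|\le ch_i^{2+n/2}D_i$ by (2.1). Since $(n+4)\kappa_*\ge n+2$, we have $h_i^{n+4}\le\ell^{n+2}h_i/\bar h$. Summing over the levels with (2.5) yields

$$\sum_{h_i\le\bar h}\mu_i|\Theta_i|\le c\sigma\Big(\sum_{h_i\le\bar h}\frac{h_i}{\bar h}D_i^2\Big)^{1/2}\le c\sigma E. \tag{2.7}$$

Now let $h_i>\bar h$. Then $i\in\mathcal U$ and $i$ has no label, so $\int\phi_i(q_i-q)=0$. With $V_i=\min_{s\in\mathbb R}\int\phi_i|u_0-s|\le h_i^n$, we get

$$|\Theta_i|\le ch_i^{2-n/2}D_iV_i\le c\,h_i^{1/2}D_i\,(h_i^3V_i)^{1/2}.$$

To estimate $V_i$, we use the weighted Poincaré inequality

$$\min_s\int\phi_i|v-s|\le ch_i\int\phi_i|\nabla v|.$$

In one dimension it follows from $\int_t^1(1-x)\,dx\le1-t$ for $0\le t\le1$. It extends to product weights by averaging in one variable at a time. We apply it to $v=\operatorname{proj}(2u_i)$, which satisfies $|v-u_i|\le d_i$ and $|\nabla v|\le4d_i|\nabla p_i|/\alpha_i$. Since $|\nabla p_i|\le L+|\nabla q_i|\le A+|\nabla q_i|^2$, this gives

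$$h_i^3V_i\le h_i^3\int\phi_i(|e_i|+d_i)+ch_i^2\Big(1+\frac{|\nabla q_i|^2}A\Big)\int\phi_id_i\le\frac cA\big(W_i+h_i^n|\nabla q_i|^2\big).$$

By (2.5) and for large $A$, we conclude that

$$\sum_{h_i>\bar h}\mu_i|\Theta_i|\le cA^{-1/2}E\,(W+E^2)^{1/2}\le\tfrac1{12}(W+E^2). \tag{2.8}$$

Add (2.6)–(2.8) and use $C\sigma E\le\frac23E^2+C'\sigma^2$. The result is $\frac14(E^2+W+W')\le2\eta+C\sigma^2$. ∎

Call a node *good* if $\|q_i\|_{L^\infty(\omega_i)}\le\Lambda\alpha_i$, and *bad* otherwise. The method does not know which nodes are good. However, they carry most of the estimator.

LEMMA 2.5. *Let $\Lambda=\Lambda(n)$ be sufficiently large. If $\eta>\tau m\ell^{n+2}$, then the bad nodes contribute at most $\eta/8$ to $\eta$.*

*Proof.* Proposition 2.4 gives $E^2+W\le9\eta$, whatever the value of $\Lambda$. Let $i\in\mathcal U$ be bad. If $|q_i|\ge\Lambda\alpha_i/2$ on all of $\omega_i$, then $\eta_i\le2W_i/\Lambda$. Otherwise, $q_i$ oscillates by at least $\Lambda\alpha_i/2$ on $\omega_i$, so that

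$$\eta_i\le Ah_i^{n+2}\le c\Lambda^{-2}h_i^n|\nabla q_i|^2.$$

By (2.5), the bad nodes contribute at most $9(2\Lambda^{-1}+c\Lambda^{-2})\eta$. ∎

This fixes $A$, then $\Lambda$, and then $\tau$.

**2.3. The adaptive algorithm.** Let $[p_i]$ be obtained by rounding $p_i(x_i)$ to $h_i^2\mathbb Z$ and $\nabla p_i$ to $h_i\mathbb Z^n$. Then $\|[p_i]-p_i\|_{L^\infty(\omega_i)}\le\alpha_i$. We keep a counter for each node and for each pair of a node and a rounded affine function.

ALGORITHM 2.6. *Start with the initial nodes, no labels, and all counters zero. Repeat the following steps.*

1. *Solve (2.2). If $\eta\le\tau m\ell^{n+2}$, stop and return $u_h$.*
2. *Split $\mathcal U$ into the non-steep nodes $\mathcal U_1$ and the steep nodes $\mathcal U_2$. Take the first $k$ with $\eta^{(k)}:=\sum_{i\in\mathcal U_k}\mu_i\eta_i\ge\eta/2$.*
3. *If $k=1$, add $\mu_i\eta_i/\eta^{(1)}$ to the counter of each $i\in\mathcal U_1$. Refine those $i\in\mathcal U_1$ whose counter is at least 1.*
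4. *If $k=2$, add $\mu_i\eta_i/\eta^{(2)}$ to the counter of $(i,[p_i])$ for each $i\in\mathcal U_2$. Whenever this counter is at least 1, subtract 1 from it and set $a_i:=[p_i]$.*

Each pass distributes a total amount of 1 among the counters. By Lemma 2.5, at least $3/4$ of it comes from good nodes.

LEMMA 2.7. *At most $CM(\ell)$ different nodes can occur as good members of $\mathcal U_1$ with $\eta_i>0$.*

*Proof.* Let $i$ be such a node and $h=h_i>\ell$. Since $|p_i|<\alpha_i$ somewhere in $\omega_i$, we have $\min_{\omega_i}|p_0|\le Ch^2$. We also have

$$|\nabla p_0(x_i)|\le Ch^{n+1}\ell^{-n}.$$

For $h>\bar h$, this holds because $h^{n+1}\ell^{-n}>1$. For $h\le\bar h$, it holds because $i$ is not steep and $|\nabla q_i|+|\nabla\rho_i|\le Ch$.

Choose a dyadic $g$ with $g\le\max(h,|\nabla p_0(x_i)|)<2g$. Then

$$\ell<h\le g\le L,\qquad h\ge C^{-1}(\ell^ng)^{\frac1{n+1}},\qquad|p_0(x_i)|\le Cgh. \tag{2.9}$$

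We count the nodes with given $h$ and $g$. Divide $\mathbb T$ into cubes of side $\theta g$, with a small dyadic $\theta=\theta(n,L)$. On a cube that contains one of the points $x_i$ in question, $|p_0|\le Cg^2$. By Assumption 1.1, there are at most $Cg^{2\kappa-n}$ such cubes.

If $g=h$, each cube contains at most one of the points. If $g>h$, then one partial derivative of $p_0$ has modulus at least $g/(2\sqrt n)$ throughout the cube. By (2.9), each grid line in that direction contains at most $C$ of the points within the cube. In both cases, the cube contains at most $C(g/h)^{n-1}$ points.

Hence there are at most $Cg^{2\kappa-1}h^{1-n}$ nodes for each pair $(h,g)$. Summing over the range (2.9), first in $h$ and then in $g$, gives $CM(\ell)$. ∎

THEOREM 2.8. *Let $z\in Z$. Algorithm 2.6 stops after at most $CM(\ell)$ passes and uses at most $CM(\ell)$ functionals of $z$. At termination,*

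$$m\le CM(\ell),\qquad\|u_h-u_0\|_{L^1(\Omega)}\le9\tau m\ell^n.$$

*Moreover, $e_N^{\rm ad}\le Cr(N)$ for $N\ge2$, and this bound is attained by a method that does not depend on $\kappa$.*

*Proof.* Consider any finite initial part of the run, with $T_k$ passes of type $k$. The counter of a node never exceeds 2. Lemma 2.7 therefore gives $\frac34T_1\le CM(\ell)$. At most $T_1$ nodes are refined, so $m\le4^n+3^nT_1\le CM(\ell)$.

Call a rounded affine function $a$ *accurate* at $i$ if

$$\|a-p_0\|_{L^\infty(\omega_i)}\le(\Lambda+2)\alpha_i.$$

At each node, at most $C$ rounded functions are accurate. If $i$ is good, then $[p_i]$ is accurate. The counters of inaccurate functions thus receive at most $T_2/4$ in total, and inaccurate labels are assigned at most $T_2/4$ times.

If $a_i$ and $[p_i]$ are both accurate, then (2.3) holds and $i\notin\mathcal U_2$. Hence an accurate label is never directly replaced by an accurate one. Accurate labels are therefore assigned at most $m+T_2/4$ times. Their counters receive at least $3T_2/4$ in total, and each is below 1 after every pass. Consequently,

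$$\tfrac34T_2\le m+\tfrac14T_2+Cm.$$

Thus $T_2\le Cm$ and the algorithm stops. It uses at most $(n+1)m+T_2$ functionals. The error bound follows from Proposition 2.4.

Given $N$, run the algorithm for $\ell=\frac12,\frac14,\dots$, charging $n+1$ functionals for every node created. Abort when the budget $N$ would be exceeded. Return the result of the last completed run, or zero if there is none. The latter happens only for $N\le C$. If the last completed run has parameter $\ell$, then $m\le N$ and $N\le C\sum_{g\ge\ell/2}M(g)\le CM(\ell)$. By (1.4), the error is at most $Cr(N)$. ∎

## 3. Lower bounds.

A nonlinear family of desired states would not suffice for the argument below, which needs to solve linear equations in the parameters. We therefore construct a high-dimensional cube inside $Z$.

**3.1. An affine family of desired states.** Let $\ell$ be dyadic, $\Omega'=[\frac14,\frac34]^n$, $x_0\in\Omega'$, and

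$$b(x)=\big(\ell^2+|x-x_0|^{n/\kappa}\big)w(x),\qquad w(x)=\prod_{k=1}^n\sin(\pi x_k).$$

Note that $w\ge1/3$ on $\Omega'$. A *configuration* consists of $\ell$, $x_0$, and two families $\mathcal Q,\mathcal Q'$ of dyadic cubes in $\Omega'$, all with disjoint interiors. The cubes of $\mathcal Q'$ have side $\ell$. Each $Q\in\mathcal Q$ has a side $g\ge\ell$ such that

$$g^2/4\le\ell^2+|x-x_0|^{n/\kappa}\le2g^2\quad\text{on }Q. \tag{3.1}$$

In particular, the cubes of $\mathcal Q$ with side $g$ have total volume at most $Cg^{2\kappa}$.

We place a closed switching surface in each $Q\in\mathcal Q$. Fix an even convex function $f\in C^2(\mathbb R)$ with $f(s)=|s|$ for $|s|\ge1/8$, and let

$$\beta(y)=f(y_n)+\sum_{k<n}\big(4|y_k|-\tfrac12\big)_+^4-\tfrac14.$$

This function is convex with $\beta(0)<0$, so its gradient does not vanish on its zero set. Outside $(-\frac38,\frac38)^n$ we have $\beta\ge1/8$. Fix a smooth cutoff $0\le\chi\le1$ that is supported in $(-\frac12,\frac12)^n$ and equals 1 on $[-\frac38,\frac38]^n$. On $Q\in\mathcal Q$ with center $x_Q$, set

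$$p^*=(1-\chi(y))\,b+\chi(y)\,g^2\beta(y),\qquad y=(x-x_Q)/g.$$

Elsewhere, set $p^*=b$. Since $n/\kappa>2$, the function $b$ is bounded in $C^2$, and (3.1) gives $b\le Cg^2$ and $|\nabla b|\le Cg$ on $Q$. Hence $\|p^*\|_{W^{2,\infty}}\le C$.

Next we define the perturbations. Let $Q\in\mathcal Q\cup\mathcal Q'$ have side $g$. Use coordinates $(x',x_n)$ centered at $x_Q$, and put $s=|x_n|-g/4$. If $Q\in\mathcal Q$, then $p^*=gs$ on the two slabs $\{|x'|_\infty\le g/8,\ |s|\le g/8\}$. Let $h$ be the largest dyadic number not exceeding $\frac14(\ell^ng)^{1/(n+1)}$. Then

$$\ell/4\le h\le g/4,\qquad h^{n+1}/g\approx\ell^n,\qquad h\le\ell^{2/3}g^{1/3}. \tag{3.2}$$

Divide $\{|x'|_\infty\le g/8\}$ into $(g/4h)^{n-1}$ cubes of side $h$ with centers $x'_\nu$. The index $\nu$ also records $Q$. Let $B_\nu^\pm$ be the $n$-dimensional cubes of side $h$ centered at $(x'_\nu,\pm g/4)$.

Fix $\vartheta\in C_c^\infty(-\frac12,\frac12)$ with $\vartheta=1$ on $[-\frac14,\frac14]$. Let $\xi\in C_c^\infty((-\frac12,\frac12)^{n-1})$ be non-zero and orthogonal to all affine functions, with $\|\xi\otimes\vartheta\|_{W^{2,\infty}}\le1$. For a vector $t$ with entries $t_\nu\in[-1,1]$, define

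$$\psi_\nu=h^2\,\xi\Big(\frac{x'-x'_\nu}h\Big)\vartheta\Big(\frac sh\Big),\qquad\hat p^t=p^*-\sum_\nu t_\nu\psi_\nu,\qquad\hat u^t=-\operatorname{sign}\hat p^t.$$

The supports of the $\psi_\nu$ are disjoint, so $\|\hat p^t\|_{W^{2,\infty}}\le C$. Outside the cubes of $\mathcal Q$ we have $\hat p^t\ge\frac34b$, because $|\psi_\nu|\le\ell^2/16$ on the cubes of $\mathcal Q'$. If $\nu$ belongs to a cube of $\mathcal Q$, then $\partial_s\hat p^t\ge\frac34g$ on $B_\nu^\pm$. There, $\hat p^t$ vanishes exactly at

$$s=s_\nu(x'):=t_\nu\,\frac{h^2}g\,\xi\Big(\frac{x'-x'_\nu}h\Big). \tag{3.3}$$

Finally, we set

$$\hat z^t=S\hat u^t+\Delta\hat p^t,\qquad z^t=S\hat u^0+\Delta\hat p^t.$$

By the optimality condition, $\hat z^t$ has the optimal control $\hat u^t$ and the adjoint state $\hat p^t$. The family $z^t$ is affine in $t$, but its optimal controls $u_0^t$ and adjoint states $p_0^t$ are not explicit. We show that the two families are very close. All $o$-terms refer to $\ell\to0$ and are uniform in the configuration, $t$, and $\xi$.

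LEMMA 3.1. *It holds that $\|z^t-\hat z^t\|_{L^2(\Omega)}=o(\ell^2)$.*

*Proof.* The function $\hat u^t-\hat u^0$ vanishes outside the cubes of $\mathcal Q$. Let $Q\in\mathcal Q$, let $v\in C^2(Q)$, and put

$$V(x',s)=v(x',g/4+s)+v(x',-g/4-s).$$

By (3.3),

$$\int_Q(\hat u^t-\hat u^0)v=2\sum_\nu\int\!\!\int_0^{s_\nu(x')}V(x',s)\,ds\,dx'.$$

By symmetry, $|\partial_sV(x',s)|\le\int_{-g/2}^{g/2}|\partial_n^2v(x',x_n)|\,dx_n$. Replacing $V(x',s)$ by $V(x',0)$ therefore causes an error of at most $ch^4g^{-2}|Q|^{1/2}\|D^2v\|_{L^2(Q)}$.

Since $s_\nu$ is orthogonal to affine functions, we may subtract an affine approximation of $v$ on each of $B_\nu^\pm$. The Bramble–Hilbert lemma gives

$$\Big|\int s_\nu(x')V(x',0)\,dx'\Big|\le c\,\frac{h^{n+1}}g\,h^{2-n/2}\|D^2v\|_{L^2(B_\nu^+\cup B_\nu^-)}.$$

We sum over the $(g/4h)^{n-1}$ indices by the Cauchy–Schwarz inequality. Using $h\le g$ and (3.2), we obtain

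$$\Big|\int_Q(\hat u^t-\hat u^0)v\Big|\le c\,\frac{h^{7/2}}{g^{3/2}}|Q|^{1/2}\|D^2v\|_{L^2(Q)}\le c\,\ell^2\Big(\frac\ell g\Big)^{1/3}|Q|^{1/2}\|D^2v\|_{L^2(Q)}.$$

Now take $v=S^2(\hat u^t-\hat u^0)$ and sum over $Q$. This yields

$$\|S(\hat u^t-\hat u^0)\|_{L^2}^2\le C\ell^4\sum_{\ell\le g\le1}g^{2\kappa}(\ell/g)^{2/3}.$$

The last sum tends to zero by dominated convergence. ∎

LEMMA 3.2. *There are $L_0$ and $\ell_0>0$, depending only on $n$ and $\kappa$, such that $z^t,\hat z^t\in Z$ for all $t$ whenever $L\ge L_0$ and $\ell\le\ell_0$. Moreover, for fixed $\xi$ and sufficiently small $\ell$,*

$$\|u_0^t-u_0^{-t}\|_{L^1(\Omega)}\ge C^{-1}\ell^n\,\#\{\nu\text{ belonging to cubes of }\mathcal Q:\ |t_\nu|=1\}. \tag{3.4}$$

*Proof.* The optimal state is the projection of the desired state onto a closed convex set, so it depends on it in a non-expansive way. By Lemma 3.1, the function $\delta:=p_0^t-\hat p^t$ satisfies

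$$\|\delta\|_{L^\infty}\le c\|\delta\|_{H^2}=o(\ell^2).$$

On the other hand, $\delta=S^2(u_0^t-\hat u^0)$ is bounded in $C^{3,1/2}(\mathbb T)$. In particular, $\|p_0^t\|_{W^{2,\infty}}\le C$. Interpolation gives

$$\|\nabla\delta\|_{L^\infty}=o(\ell),\qquad\|\delta\|_{C^3}=o(1).$$

Since $\delta$ vanishes on all faces of $\Omega$, integrating $\partial_1\cdots\partial_n\delta$ from the nearest vertex shows $|\delta|\le o(1)\,w$.

We have $b\ge C^{-1}\ell^2$ on $[\frac18,\frac78]^n$ and $b\ge C^{-1}w$ on the rest of $\Omega$. For small $\ell$ it follows that $|\delta|\le b/4$. Hence $p_0^t\ge b/2$ outside the cubes of $\mathcal Q$. Furthermore,

$$\operatorname{meas}\{b\le2\epsilon\}\le C\epsilon^\kappa.$$

On $[\frac18,\frac78]^n$ this follows from $b\ge C^{-1}|x-x_0|^{n/\kappa}$, and elsewhere from $\int_\Omega w^{-\kappa}<\infty$.

For $Q\in\mathcal Q$, consider $F(y)=g^{-2}p_0^t(x_Q+gy)$ on $[-\frac12,\frac12]^n$ with $\ell$ small. Outside $(-\frac38,\frac38)^n$ we have $F\ge\frac1{12}-o(1)$. On the two rescaled slabs we have $|\partial_nF|\ge1/2$. On the remaining part, $F=\beta+o(1)$ in $C^1$. Thus there is a fixed partition into small cubes on each of which either $|F|$ or the modulus of one partial derivative is bounded below by a fixed positive number. It follows that

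$$\operatorname{meas}\{x\in Q:|p_0^t|\le\epsilon\}\le C|Q|\min(1,\epsilon/g^2).$$

The sum over $Q$ is at most $C\sum_gg^{2\kappa}\min(1,\epsilon/g^2)\le C\epsilon^\kappa$, since $0<\kappa<1$. None of these constants depends on $L$ or $\xi$. This proves $z^t\in Z$, and the same argument with $\delta=0$ proves $\hat z^t\in Z$.

Finally, let $\nu$ belong to a cube of $\mathcal Q$. The controls $u_0^t$ and $\hat u^t$ can differ only where $|\hat p^t|\le\|\delta\|_{L^\infty}$. By (3.2),

$$\|u_0^t-\hat u^t\|_{L^1(B_\nu^+)}\le o(\ell^2)\,h^{n-1}/g=o(\ell^n).$$

By (3.3), $\|\hat u^t-\hat u^{-t}\|_{L^1(B_\nu^+)}=4|t_\nu|\,\|\xi\|_{L^1}h^{n+1}/g$. Summing over the indices with $|t_\nu|=1$ proves (3.4). ∎

We will use the following *multiscale configuration*. Let $x_0$ be the center of $\Omega$ and $\mathcal Q'=\emptyset$. For each dyadic $g\in[\ell,g_0]$, let $\mathcal Q$ contain all dyadic cubes of side $g$ in the annulus

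$$(g/2)^{2\kappa/n}<|x-x_0|<g^{2\kappa/n}.$$

Then (3.1) holds. Since $2\kappa<n$, we can choose a dyadic $g_0=g_0(n,\kappa)$ such that each annulus lies in $\Omega'$ and contains at least $C^{-1}g^{2\kappa-n}$ of these cubes. For $\ell\le g_0$, the number of indices $\nu$ is then

$$\approx\sum_{\ell\le g\le g_0}g^{2\kappa-n}(g/h)^{n-1}\approx M(\ell). \tag{3.5}$$

**3.2. The optimal orders.** The remaining step is the classical argument for the Gelfand widths of a cube; see [14, 15].

THEOREM 3.3. *Let $n\in\{2,3\}$, $\kappa\in(0,1)$, and $L\ge L_0(n,\kappa)$. Then*

$$e_N^{\rm non}\approx N^{-2\kappa/n},\qquad e_N^{\rm ad}\approx r(N)$$

*for all $N\ge2$, where $r(N)$ is given by (1.3).*

*Proof.* The upper bounds are Proposition 1.2 and Theorem 2.8. For the lower bounds, fix $\xi$. An extreme point of the intersection of $[-1,1]^J$ with a subspace of codimension at most $N$ has at least $J-N$ entries of modulus one. Indeed, otherwise the subspace would contain a non-zero vector supported on the other entries.

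Consider an adaptive method. By (3.5), there is a multiscale configuration with $J\ge2N$ indices and $M(\ell)\approx N$ to which Lemma 3.2 applies. Let $v_k$ be the functions that the method selects for $z^0$. Choose $t$ with at least $N$ entries of modulus one such that $(z^t-z^0,v_k)=0$ for all $k$.

By induction on $k$, the method selects the same functions and obtains the same values for $z^t$ and $z^{-t}$ as for $z^0$. Hence it returns the same output for both. By (3.4) and (1.4), one of the two errors is at least $C^{-1}N\ell^n\approx r(N)$.

Now consider a non-adaptive method. Divide $\Omega'$ into $J\ge2N$ cubes of a sufficiently small dyadic side $\ell\approx N^{-1/n}$. Each cube carries exactly one function $\psi_\nu$. This function does not depend on $x_0$ or on whether the cube is assigned to $\mathcal Q$ or $\mathcal Q'$. Choose $t$ with at least half of its entries of modulus one such that

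$$\sum_\nu t_\nu(\Delta\psi_\nu,v_k)=0\quad\text{for all }k.$$

Group the cubes into dyadic blocks whose side is the largest dyadic number not exceeding $\ell^{2\kappa/n}$. In some block, at least half of the cubes have $|t_\nu|=1$. Let $x_0$ be its center, let $\mathcal Q$ consist of its cubes, and let $\mathcal Q'$ consist of all others. Then (3.1) holds, and the method cannot distinguish $z^t$ from $z^{-t}$. By (3.4), its error is at least $C^{-1}\ell^{2\kappa}\approx N^{-2\kappa/n}$. ∎

## 4. Application to finite element discretizations.

Suppose first that $S_h$ is fixed in advance and has rank $N$. The solutions of (1.2) and their discrete adjoint states depend only on the projection of $z$ onto the range of $S_h$. Any rule that selects $\alpha$ from these quantities and from a priori error bounds, such as [16, (2.2)], is thus a non-adaptive method. By Theorem 3.3, it cannot improve on $N^{-2\kappa/n}$ uniformly over $Z$. On quasi-uniform meshes this is $h^{2\kappa}$, whatever the fixed polynomial degree.

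The adaptive procedures of [6, 16] use norms of residuals, which are nonlinear functionals of $z$. We therefore prove a separate lower bound that does not restrict the information used. A simplicial mesh is called *$R$-regular* if the diameter of each cell is at most $R$ times the diameter of its inscribed ball.

THEOREM 4.1. *Let $n,\kappa,L$ be as in Theorem 3.3, let $k\in\mathbb N$, and let $R\ge1$. There is $C$, depending also on $k$ and $R$, such that for every $N\ge2$ there exists $z\in Z$ with the following property. If $p_h$ is piecewise polynomial of degree at most $k$ on any $R$-regular mesh of $\Omega$ with at most $N$ cells, and if $v\in L^1(\Omega)$ satisfies $\operatorname{sign}v=-\operatorname{sign}p_h$ a.e., then*

$$\|u_0-v\|_{L^1(\Omega)}\ge C^{-1}r(N).$$

*In particular, this bound holds for the finite element solutions $u_{\alpha,h}$ of (1.2) of degree $k$, on all these meshes and for all $\alpha>0$. It also holds for the solution of minimal $L^2$-norm at $\alpha=0$.*

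*Proof.* Let $B$ be a cube of side $h$ that contains no cell, and let $B'$ be the concentric cube of side $h/2$. A cell meeting $B'$ has diameter at least $h/4$. Shrinking it about a point of its intersection with $B'$ shows that it covers a volume of at least $c(h/R)^n$ in $B$. Hence at most $K=K(n,R)$ cells meet $B'$. On almost every segment in $B'$ parallel to the first axis, $p_h$ therefore changes sign fewer than $K(k+1)$ times.

Choose $K(k+1)+1$ disjoint intervals $I_j\subset(-\frac14,\frac14)$ of positive length, numbered from left to right. Choose $\xi$ such that

$$(-1)^j\xi\ge\epsilon_0>0\quad\text{on }I_j\times[-\tfrac14,\tfrac14]^{n-2}.$$

Orthogonality to affine functions is achieved by a modification outside $[-\frac14,\frac14]^{n-1}$, and the normalization by scaling. Take a multiscale configuration with $\ell\le\ell_0$, at least $2N$ indices, and $M(\ell)\approx N$. Let $t_\nu=1$ for all $\nu$ and $z=\hat z^t\in Z$, so that $u_0=\hat u^t$.

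For any mesh with at most $N$ cells, at least $N$ of the cubes $B_\nu^+$ contain no cell. Let $B$ be one of them. Consider the segments crossing $B'$ parallel to the first axis at heights $|s|<\epsilon_0h^2/g$. By (3.3), $u_0=(-1)^j$ on the part of such a segment that corresponds to $I_j$.

On almost every segment, $p_h$ has too few sign changes to follow this pattern. Hence $vu_0\le0$ a.e. on one of these parts, and $|u_0-v|\ge1$ there. Integration over the segments gives

$$\|u_0-v\|_{L^1(B)}\ge C^{-1}h^{n+1}/g\approx\ell^n.$$

Summing over the $N$ cubes and using (1.4) proves the bound.

For $\alpha>0$, the bound applies to $u_{\alpha,h}=\operatorname{proj}(-p_{\alpha,h}/\alpha)$, where $p_{\alpha,h}$ is the discrete adjoint state. The solution of minimal norm is the $L^2$-limit of $u_{\alpha,h}$ as $\alpha\to0$ by [3, Theorem 6], so the bound carries over. ∎

REMARK 4.2. The desired state in Theorem 4.1 depends on $N$, but not on the mesh or on $\alpha$. The theorem does not exclude faster convergence for smoother data. Whether standard finite elements of some fixed degree attain $r(N)$ uniformly over $Z$ is not decided here.

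## REFERENCES

[1] F. BACHOC, T. CESARI, AND S. GERCHINOVITZ, *The sample complexity of level set approximation*, in Proceedings of AISTATS 2021, PMLR 130, arXiv:2010.13405.

[2] R. M. CASTRO AND R. D. NOWAK, *Minimax bounds for active learning*, IEEE Trans. Inform. Theory, 54 (2008), pp. 2339–2353.

[3] N. VON DANIELS, *Tikhonov regularization of control-constrained optimal control problems*, Comput. Optim. Appl., 70 (2018), pp. 295–320. Numbering as in arXiv:1704.05797.

[4] N. VON DANIELS AND M. HINZE, *Variational discretization of a control-constrained parabolic bang-bang optimal control problem*, arXiv:1707.01454, 2017.

[5] K. DECKELNICK AND M. HINZE, *A note on the approximation of elliptic control problems with bang-bang controls*, Comput. Optim. Appl., 51 (2012), pp. 931–939.

[6] F. FUICA, *A posteriori error estimates for a bang-bang optimal control problem*, arXiv:2409.03064, 2024.

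[7] F. FUICA AND N. JORK, *Adaptive finite element method for an unregularized semilinear optimal control problem*, arXiv:2505.04439, 2025.

[8] E. GRINSPUN, P. KRYSL, AND P. SCHRÖDER, *CHARMS: a simple framework for adaptive simulation*, ACM Trans. Graph., 21 (2002), pp. 281–290.

[9] M. HINZE, *A variational discretization concept in control constrained optimization: the linear-quadratic case*, Comput. Optim. Appl., 30 (2005), pp. 45–61.

[10] U. LANGER, R. LÖSCHER, O. STEINBACH, AND H. YANG, *An adaptive finite element method for distributed elliptic optimal control problems with variable energy regularization*, Comput. Math. Appl., 160 (2024), pp. 1–14.

[11] A. LOCATELLI, A. CARPENTIER, AND S. KPOTUFE, *Adaptivity to noise parameters in nonparametric active learning*, arXiv:1703.05841, 2017.

[12] S. MINSKER, *Plug-in approach to active learning*, J. Mach. Learn. Res., 13 (2012), pp. 67–90.

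[13] E. NOVAK, *On the power of adaption*, J. Complexity, 12 (1996), pp. 199–237.

[14] A. PINKUS, *n-Widths in Approximation Theory*, Springer, Berlin, 1985.

[15] J. F. TRAUB, G. W. WASILKOWSKI, AND H. WOŹNIAKOWSKI, *Information-Based Complexity*, Academic Press, Boston, 1988.

[16] D. WACHSMUTH, *Adaptive regularization and discretization of bang-bang optimal control problems*, Electron. Trans. Numer. Anal., 40 (2013), pp. 249–267.

[17] D. WACHSMUTH, *Robust error estimates for regularization and discretization of bang-bang control problems*, Comput. Optim. Appl., 62 (2015), pp. 271–289.
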